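\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\Res}{Res}

\begin{document}

\begin{center}{\Large\bf Arbitrary matrix coefficient assignment for block Frobenius systems by static output feedback without the full rank condition}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
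\end{center}

\begin{abstract}
Arbitrary matrix coefficient assignment by static output feedback is studied for real and complex systems of a special form: the state matrix is a lower block Frobenius matrix with $n\times n$ blocks of order $s\ge2$, and the input and output matrices have a prescribed pattern of zero blocks. Zaitsev and Kim proved that the problem is resolvable if a certain matrix $\Theta$ has rank $ns^2$, and asked whether this is necessary. We show that it is enough for the range of $\Theta$ to contain $O(ns\ln^2s)$ explicitly defined vectors. The proof rests on a reduction theorem: every monic $s\times s$ matrix polynomial is equivalent to a monic one whose coefficients lie in one fixed space of dimension $O(s\ln^2s)$. For $n$ at least a fixed power of $s$, we construct systems that satisfy the new condition with $O(ns\ln^2s)$ scalar gains, whereas fewer than $ns$ gains never suffice. The additional systems are necessarily nongeneric, because full rank is shown to be equivalent to resolvability for all nearby systems of the same form. Full rank is also necessary when the output matrix, or both the state and the input matrix, have scalar blocks.
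\end{abstract}

\section{Introduction}

Let $\K=\R$ or $\K=\CC$. We write $M_{a,b}$ for the space of $a\times b$ matrices over $\K$, and $M_a:=M_{a,a}$. We study the control system
\begin{equation}\label{sys}
\dot x=Fx+Gu,\qquad y=Hx,\qquad x\in\K^{ns},\quad u\in\K^{ms},\quad y\in\K^{ks},
\end{equation}
whose matrices are divided into $s\times s$ blocks. Linear static output feedback (LSOF) $u=Qy$, $Q\in M_{ms,ks}$, produces the closed-loop matrix $F+GQH$. A monic matrix polynomial $\Psi$ and its block companion matrix are written as
\begin{equation}\label{comp}
\Psi(\lambda)=I\lambda^n+\Gamma_1\lambda^{n-1}+\ldots+\Gamma_n,\qquad
\Phi(\Psi)=\begin{bmatrix}0&I&&\\ \vdots&&\ddots&\\ 0&&&I\\ -\Gamma_n&-\Gamma_{n-1}&\ldots&-\Gamma_1\end{bmatrix},\qquad \Gamma_i\in M_s.
\end{equation}

\begin{definition}[\cite{ZK25}]\rm
The problem of {\it arbitrary matrix coefficient assignment} (AMCA) by LSOF is {\it resolvable} for system \eqref{sys} if, for every $\Psi$ of the form \eqref{comp}, some gain $Q$ makes $F+GQH$ similar to $\Phi(\Psi)$.
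\end{definition}

For $s=1$, this is a form of the classical pole assignment problem; see \cite{BB,Wang} for generic systems. For state feedback ($H=I$) and any $s$, Zaitsev \cite{Z26} proved that AMCA is resolvable iff $\rank\,[G,FG,\ldots,F^{n-1}G]=ns$. For output feedback, Zaitsev and Kim \cite{ZK25}, continuing \cite{ZK21}, treated the following class. Let $A(\lambda)=I\lambda^n+A_1\lambda^{n-1}+\ldots+A_n$, $A_i\in M_s$, let $p\in\{1,\ldots,n\}$, and suppose that
\begin{equation}\label{form}
\begin{gathered}
F=\Phi(A),\qquad\text{the first $p-1$ block rows of $G$ vanish,}\\
\text{the last $n-p$ block columns of $H$ vanish.}
\end{gathered}
\end{equation}
Let ${\rm SP}_s$ denote the sum of the diagonal $s\times s$ blocks. Let $\Theta\in M_{ns^2,mks^2}$ be the matrix of the linear map
\begin{equation}\label{theta}
Q\mapsto\col(T_1,\ldots,T_n),\qquad T_i={\rm SP}_s(F^{i-1}GQH),
\end{equation}
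with the entries on each side listed in a fixed order. An expression for $\Theta$ through Kronecker products is given in \cite[Sect.~3 and Lemma~9]{ZK25}.

\begin{theorem}[{\cite[Theorem 3]{ZK25}}]\label{th-old}
For system \eqref{sys}, \eqref{form}, the problem of AMCA by LSOF is resolvable if
\begin{equation}\label{full}
\rank\Theta=ns^2.
\end{equation}
\end{theorem}

Condition \eqref{full} needs at least $ns^2$ scalar gains, that is, $mk\ge n$. Its necessity was left open in \cite[Remark 10]{ZK25}. The difficulty is that, for $s>1$, different block companion matrices can be similar (see also \cite{Z24}). So it is enough to reach one polynomial in each equivalence class, and the question is how small a linear family of representatives can be.

\begin{remark}\rm
The closest results on representatives known to us are those of Taslaman, Tisseur and Zaballa \cite{TTZ}; see also \cite{NTTZ,ADHM}. They give triangular representatives over $\CC$ and quasi-triangular ones over $\R$. The coefficients then lie in a space of dimension about $s^2/2$, and no pattern of zeros can do essentially better (Remark \ref{rem-pattern}). Toeplitz matrices form a space of dimension $2s-1$. They represent every nonderogatory complex matrix up to similarity \cite{MMP}, but not every matrix \cite{Heinig}, so they are insufficient even for $n=1$.
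\end{remark}

The aim of this work is to weaken condition \eqref{full}. We construct a space of dimension $O(s\ln^2s)$ that contains the coefficients of a representative of every class, for all $n$ and over both fields. It yields a sufficient condition for AMCA that contains Theorem \ref{th-old} (Theorem \ref{th-main}). When $n$ is at least a fixed power of $s$, the new condition is met by systems with $\rank\Theta=O(ns\ln^2s)$ and $mk=O(ns^{-1}\ln^2s)$, and both bounds are optimal up to the factor $\ln^2s$ (Theorem \ref{th-sharp}). Thus \eqref{full} is not necessary. We also prove its necessity in the cases of scalar blocks left open in \cite[Sect.~7]{ZK25} (Theorem \ref{th-nec}).

\section{Notation and auxiliary statements}

The standard basis vectors are denoted by $e_i$. For a subspace $W\subset M_s$, let $\cP_n(W)$ be the space of polynomials of degree less than $n$ with coefficients in $W$. For a rational function $r\ne0$, let $\ord_\mu r$ be its order at $\mu\in\CC$ (negative at poles), and put $\deg r:=\sum_{\mu\in\CC}\ord_\mu r$.

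Two matrix polynomials are {\it equivalent} if they differ by left and right unimodular factors over $\K[\lambda]$. We use the following standard facts \cite{GLR}. The matrices $\Phi(\Psi)$ and $\Phi(\Psi')$ are similar iff $\Psi$ and $\Psi'$ are equivalent. Near each $\mu\in\CC$, a nonsingular rational matrix is reduced to $\diag\big((\lambda-\mu)^{a_i}\big)$ by left and right factors that are holomorphic and invertible at $\mu$. The integers $a_i$, called its {\it exponents} at $\mu$, are unique up to order. Two nonsingular matrix polynomials over $\K$ of the same size are equivalent iff their exponents agree at every $\mu\in\CC$. We say that a rational matrix has {\it type} $(r_1,\ldots,r_l)$ if its exponents agree with those of $\diag(r_1,\ldots,r_l)$ at every $\mu\in\CC$.

For system \eqref{sys}, \eqref{form}, let $P\in M_{ns}$ be the lower block triangular matrix with blocks $P_{ij}=A_{i-j}$, $i\ge j$, where $A_0=I$. Put
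\begin{gather*}
B(\lambda):=[\lambda^{n-1}I,\ldots,\lambda I,I]\,PG,\qquad C(\lambda):=H\col(I,\lambda I,\ldots,\lambda^{n-1}I),\\
\cL:=\{B(\lambda)QC(\lambda):Q\in M_{ms,ks}\}.
\end{gather*}
Then $\deg B\le n-p$ and $\deg C\le p-1$, and every pair $B,C$ obeying these bounds arises from some $G,H$. The space $\cL\subset\cP_n(M_s)$ is spanned by the products of a column of $B$ and a row of $C$. For $X=\sum_{i=1}^nX_i\lambda^{n-i}$, let $\theta(X)\in\K^{ns^2}$ list the entries of $P^{-1}\col(X_1,\ldots,X_n)$ in the order used in \eqref{theta}.

\begin{lemma}[{see \cite[Lemmas 5--9]{ZK25}}]\label{lem-loop}
For every $Q$, the matrix $F+GQH$ is similar to $\Phi(A-BQC)$. A polynomial $X\in\cP_n(M_s)$ belongs to $\cL$ iff $\theta(X)$ belongs to the range of $\Theta$. In particular, $\dim\cL=\rank\Theta$.
\end{lemma}

\emph{Proof.} Let $X_i$ be the sum of the blocks $(PGQH)_{lj}$ with $l-j=i-1$. The cited lemmas state that $F+GQH$ is similar to the matrix \eqref{comp} with $\Gamma_i=A_i-X_i$, and that $\col(X_1,\ldots,X_n)=P\col(T_1,\ldots,T_n)$. It remains to note that $X_i$ is the coefficient of $\lambda^{n-i}$ in $BQC$. \hfill$\square$

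\begin{definition}\rm
A subspace $W\subset M_s$ is {\it universal} if every monic $s\times s$ matrix polynomial over $\K$, of any degree, is equivalent to a monic one with all coefficients in $W$. (The two degrees are then equal.)
\end{definition}

\begin{remark}\label{rem-known}\rm
By \cite{TTZ} (see also \cite[Theorem 3.1]{ADHM}), a monic matrix polynomial is equivalent to an upper block triangular one with nonsingular leading coefficient. The diagonal blocks have order $1$ if $\K=\CC$ and order at most $2$ if $\K=\R$. Dividing by the leading coefficient, we see that the upper triangular matrices are universal over $\CC$, and the upper Hessenberg matrices are universal over $\R$.

For $s=2$, the matrices with equal diagonal entries are universal over both fields. Indeed, let the invariant factors be $f$ and $fg$; then $\deg g$ is even. If $g=1$, take $fI$. Otherwise write $g=a^2-b$ with $a$ monic and $\deg b<\deg a$, and take $f\left[\begin{smallmatrix}a&b\\1&a\end{smallmatrix}\right]$.

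Each of these spaces is spanned by matrices of rank one.
\end{remark}

\begin{remark}\label{rem-pattern}\rm
A universal space defined by a pattern of zeros has dimension at least $s(s+1)/2$. To see this, let $J\in M_s$ be a nilpotent Jordan block. The monic polynomial $\lambda^s(\lambda I-J)^{-1}$ has degree $s-1$ and invariant factors $1,\lambda^s,\ldots,\lambda^s$. An equivalent monic polynomial $\{\psi_{ij}\}$ has an entry with $\psi_{ab}(0)\ne0$, and $\psi_{ij}\psi_{ab}\equiv\psi_{ib}\psi_{aj}\pmod{\lambda^s}$. Taking $j=i$ gives $\ord_0(\psi_{ib}\psi_{ai})<s$ for all $i$. Hence $\lambda^{2s}$ does not divide $\psi_{ib}\psi_{aj}\psi_{jb}\psi_{ai}$, so $\psi_{ij}$ and $\psi_{ji}$ cannot both vanish.
\end{remark}

We now define the space used in the main theorem. Let $s\ge2$. An {\it interval} is a nonempty set of consecutive integers in $\{1,\ldots,s\}$.

\begin{definition}\rm
Cut an interval $U$ from left to right into intervals $U_1,\ldots,U_r$, each time taking $\lceil\tau/9\rceil$ of the $\tau$ remaining elements. These are the {\it pieces} of $U$. Put $\tau_b:=|U_b|+\ldots+|U_r|$.
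\end{definition}

\begin{lemma}\label{lem-pieces}
(a) We have $\tau_b\le(8/9)^{b-1}|U|$ and $r\le1+9\ln|U|$. If $|U|\ge2$, then $|U_b|\le|U|/2$.

(b) The pieces of length at most $\tau$ have total length at most $9\tau$.

(c) If $|U|=l_1+\ldots+l_9$ with integers $l_i\ge0$, then the pieces can be divided into nine groups of total lengths $l_1,\ldots,l_9$.
\end{lemma}

\emph{Proof.} Part (a) follows from $\tau_{b+1}\le8\tau_b/9$, $\tau_r\ge1$ and $|U_b|\le\lceil|U|/9\rceil$. Part (b) holds because the lengths do not increase and $\tau_b\le9|U_b|$. In (c), some $l_i$ is at least $|U_1|$. Put $U_1$ into that group and apply induction to $U\setminus U_1$. \hfill$\square$

\begin{definition}\rm
The {\it root} $\{1,\ldots,s\}$ is a {\it node}, and every piece of a node that has at least two elements is again a node. The following sets of disjoint intervals are called {\it clusters}:
\begin{itemize}
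\item the set of pieces of the root, and each set consisting of a single one-element interval;
\item for a node $U$ and $1\le a\le r$, the set $\cC_a(U)$ formed by the pieces of $U_a$ and the intervals $U_{a+1},\ldots,U_r$;
\item for a node $U$ and $1\le a<b\le r$, the set $\cC_{ab}(U)$ of all intervals of length at most $\tau_b$ among the pieces of $U_a$, the intervals $U_{a+1},\ldots,U_{b-1}$, and the pieces of $U_b$.
\end{itemize}
\end{definition}

A {\it strand} of an interval is the set of its even elements or the set of its odd elements, if nonempty. For a strand $S$ with least element $i_0$, define the vectors of length $s$
$$
g_S(z):=\sum_{l=0}^{|S|-1}z^le_{i_0+2l},\qquad c_S(z):=\sum_{i\in S}\frac{e_i}{z-i}.
$$
For intervals $U,U'$, let $W(U,U')$ be the span over $\K$ of the matrices
\begin{equation}\label{gen}
g_S(z)\,g_{S'}(1/z)^T,\qquad g_S\Big(\frac1{z^2+\kappa}\Big)c_{S'}(z)^T\quad(\kappa=0,1),\qquad c_S(z)\,c_{S'}(z)^T,
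\end{equation}
where $S$ is a strand of $U$, $S'$ is a strand of $U'$, and $z>s$ is real. The first family spans the Toeplitz matrices supported on $S\times S'$. The last one consists of the classical generators of Loewner matrices. Set
\begin{equation}\label{Ws}
W_s:=\sum_{\cC}\ \sum_{U,U'\in\cC}W(U,U'),
\end{equation}
where $\cC$ runs over all clusters.

\section{Sufficient conditions for AMCA by LSOF for systems with a lower block Frobenius matrix}

Let $W\subset M_s$ be a subspace with a basis $Y_1,\ldots,Y_d$. For system \eqref{sys}, \eqref{form}, form the matrix $\Xi_W\in M_{ns^2,nd+1}$ with the columns
$$
\theta(A-I\lambda^n),\qquad\theta(Y_j\lambda^i),\quad i=\overline{0,n-1},\quad j=\overline{1,d}.
$$

\begin{theorem}\label{th-main}
Let $s\ge2$, and let $\K=\R$ or $\K=\CC$.

(a) The space $W_s$ is universal and is spanned by matrices of rank one. Moreover, $\dim W_s\le c\,s\ln^2s$ with an absolute constant $c$.

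(b) For system \eqref{sys}, \eqref{form}, the problem of AMCA by LSOF is resolvable if
\begin{equation}\label{new}
\rank\,[\Theta,\Xi_W]=\rank\Theta
\end{equation}
for $W=W_s$, or for any other universal space $W$.
\end{theorem}

\begin{remark}\rm
We have not optimized $c$, and the estimate in (a) is useful only for large $s$. For small $s$, one should apply (b) with the spaces of Remark \ref{rem-known}.
\end{remark}

\section{Proof of Theorem \ref{th-main}}

We divide the given polynomial by a scalar polynomial and split its exponents into several simple parts and one remaining part. The simple parts are realized by blocks of Toeplitz type, which are placed on clusters. The remaining part is realized by a sum of residues of the matrices \eqref{gen}. We begin with two combinatorial statements.

\begin{lemma}\label{lem-dim}
$\dim W_s=O(s\ln^2s)$.
\end{lemma}

\emph{Proof.} For given $U,U'$ there are at most $16$ matrix functions \eqref{gen}. Each is a scalar function times a matrix polynomial in $z$ of degree less than $|U|+|U'|$. Hence $\dim W(U,U')\le16(|U|+|U'|)$. Let $\|\cC\|$ be the total length of the intervals in a cluster $\cC$. A cluster has at most $3(1+9\ln s)$ members, so
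$$
\dim W_s\le96(1+9\ln s)\sum_{\cC}\|\cC\|.
$$
We have $\|\cC_a(U)\|=\tau_a$ and, by Lemma \ref{lem-pieces}(b), $\|\cC_{ab}(U)\|\le19\tau_b$. So the clusters of one node $U$ contribute at most $19|U|\sum_{b\ge1}b\,(8/9)^{b-1}=O(|U|)$ to the sum. Nodes of one generation are disjoint, and there are at most $\log_2s$ generations. The remaining clusters contribute $2s$. Thus $\sum\|\cC\|=O(s\ln s)$. \hfill$\square$

\begin{lemma}\label{lem-pack}
Let $E$ be a union of pieces of a node $U$, and let $|E|=l_1+\ldots+l_\alpha$ with positive integers $l_j$. Then $E$ can be partitioned into sets $E_j$, $|E_j|=l_j$, each of which is a union of members of one cluster.
\end{lemma}

\emph{Proof.} We use induction on $|U|$. Assume that $l_1\le\ldots\le l_\alpha$. First cut $E$ from left to right into sets $E_j$ of these sizes. Call $E_j$ {\it crossing} if it meets at least two pieces of $U$. Each piece $U'\subset E$ meets at most two crossing sets.

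Now redistribute the elements inside each such $U'$, keeping all the numbers $|E_j\cap U'|$. If $|U'|=1$, nothing changes. Otherwise $U'$ is a shorter node. By Lemma \ref{lem-pieces}(c), we can give each crossing set a union of pieces of $U'$. By induction, the union of the remaining pieces of $U'$ can be divided as required among the noncrossing sets lying in $U'$.

It remains to consider a crossing set $E_j$. Let $U_a$ and $U_b$ be the first and the last piece of $U$ that it meets. Then $E_j$ is a union of pieces of $U_a$, pieces of $U_b$, and some of the intervals $U_{a+1},\ldots,U_{b-1}$. If $j<\alpha$, then $E_{j+1}\subset U_b\cup\ldots\cup U_r$, so $l_j\le l_{j+1}\le\tau_b$. Hence all the intervals forming $E_j$ belong to $\cC_{ab}(U)$. If $j=\alpha$, then $E_j$ contains all of $U_b$ and is a union of members of $\cC_a(U)$. \hfill$\square$

Let $\kappa\in\{0,1\}$ and $\nu\ge1$, with $\nu$ even if $\kappa=1$. Let $N=N(\kappa,\nu)\in M_\nu$ have the entries $N_{i+1,i}=1$ and $N_{2i-1,2i}=-\kappa$, and zeros elsewhere. Its characteristic polynomial is $z^\nu$ if $\kappa=0$ and $(z^2+1)^{\nu/2}$ if $\kappa=1$. Because of the ones below the diagonal, $N$ is nonderogatory and
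\begin{equation}\label{ctrl}
\rank\,[zI-N,\,e_1]=\nu\quad\text{for all }z\in\CC.
\end{equation}
Direct multiplication shows that $h(z):=(zI-N)^{-1}e_1$ has the components
\begin{equation}\label{h}
h_{2i-1}(z)=z(z^2+\kappa)^{-i},\qquad h_{2i}(z)=(z^2+\kappa)^{-i}.
\end{equation}

Let $W_s^{\CC}$ denote the complex span of $W_s$. To {\it place} a matrix on $E\times E'$ means to write it into the rows $E$ and the columns $E'$ of a zero $s\times s$ matrix, in increasing order.

\begin{lemma}\label{lem-toep}
Let $E$ be a union of members of one cluster, $|E|=\nu$. Then every polynomial in $N$, placed on $E\times E$, belongs to $W_s^{\CC}$.
\end{lemma}

\emph{Proof.} The matrix $N$ is lower triangular Toeplitz if $\kappa=0$, and lower block triangular Toeplitz with $2\times2$ blocks if $\kappa=1$. So every polynomial $X$ in $N$ satisfies $X_{i+2,j+2}=X_{ij}$. After placement, the restriction of $X$ to $S\times S'$ is therefore Toeplitz for any strands $S,S'$ of the members forming $E$. \hfill$\square$

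Next we split the spectral data. Call an entry of a list of rational functions a {\it unit} if it equals $1$. A {\it simple list} is a list $(\pi^{-a},1,\ldots,1)$ of length $a\deg\pi$, where $a\ge1$ and $\pi$ is monic and irreducible over $\K$.

\begin{lemma}\label{lem-list}
Let $\Psi$ be as in \eqref{comp}. There is a monic $f\in\K[\lambda]$ of degree $n+1$ such that $\Psi/f$ has a type made up of simple lists (possibly none) and one further list over $\K(\lambda)$ (possibly empty), called the core. The core has the following properties:

(a) the sum of the degrees of its entries equals minus its length;

(b) every entry of degree zero is a unit;

(c) if the number $l_0$ of its units is positive, then it has an entry $\pi^{-a}$, with $\pi$ monic and irreducible over $\K$, such that $a\deg\pi\ge l_0+2$.
\end{lemma}

\emph{Proof.} Let $f_1\mid\ldots\mid f_s$ be the invariant factors of $\Psi$. If one of them has degree $n+1$, take it as $f$; otherwise take $f=\lambda^{n+1}$. The list $(f_1/f,\ldots,f_s/f)$ satisfies (a) and (b). If it contains a unit, then every entry of negative degree is the reciprocal of a monic polynomial.

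As long as the list contains a unit and an entry $1/(g_1g_2)$ with coprime nonconstant monic $g_1,g_2\in\K[\lambda]$, replace these two entries by $1/g_1$ and $1/g_2$. This preserves the exponents, (a) and (b), and lowers the number of units. If no unit is left, the whole list is the core.

Otherwise all entries of negative degree have the form $\pi^{-a}$. Remove simple lists as long as possible, and let the core be what remains. Properties (a) and (b) are preserved. If $l_0>0$, then by (a) some entry $\pi^{-a}$ remains. Since no simple list can be removed, $l_0<a\deg\pi-1$. \hfill$\square$

Suppose that the core has length $l\ge1$. We define an integer $\nu\ge0$ and modify the core as follows.
\begin{itemize}
\item If $l_0=0$, put $\nu=0$ and change nothing.
\item If $l_0>0$ and $\pi=\lambda-\mu_0$, put $\kappa=0$, $\nu=l_0$, $b=a-\nu$. Replace $\pi^{-a}$ and all the units by one {\it marked} entry $(\lambda-\mu_0)^{-b}$.
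\item If $l_0>0$ and $\pi=(\lambda-\mu_0)(\lambda-\overline\mu_0)$, so that $\K=\R$, put $\kappa=1$, $\nu=2\lfloor(l_0-1)/2\rfloor$, $b=a-\nu/2$. Replace $\pi^{-a}$ and $\nu+1$ units by two {\it marked} entries $(\lambda-\mu_0)^{-b}$ and $(\lambda-\overline\mu_0)^{-b}$.
\end{itemize}
In the last two cases $b\ge1$, by Lemma \ref{lem-list}(c). The new list has length $t:=l-\nu$, its degrees add up to $-t$, and it has at most one unit. Its entries that are neither marked nor units are called {\it free}. They lie in $\K(\lambda)$ and have nonzero degrees.

Divide the free entries into four classes according to the sign and the parity of the degree. Let each of the other entries, at most three, form its own class. By Lemma \ref{lem-pieces}(c), we can divide the pieces of the root into nine groups, some possibly empty: a group of total length $s-l$, with union $E_*$; a group of total length $\nu$, with union $E_0$; and one group for each class, of total length equal to the size of that class. Let $E$ be the union of the groups of the classes. Index the new list as $(r_j)_{j\in E}$ so that each class occupies its group, and put $w_j:=\deg r_j$.

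For marked $j$, let $\mu_j$ be the pole of $r_j$. If there is one marked index, put $\xi_j=0$ for it. If there are two, put $\xi_j=\sqrt{-1}$ for one and $\xi_j=-\sqrt{-1}$ for the other. If $r_j$ is a unit, put $\xi_j=-1$. Let $q(z):=\prod_{i\in E}(z-i)$, and let $\cD$ be an open disc centered at $0$ that contains all zeros and poles of the $r_j$.

\begin{lemma}\label{lem-rho}
There exist $\rho\in\K(z)$ and holomorphic functions $z_j\colon\cD\to\CC\setminus E$, $j\in E$, with the following properties.

(a) The function $\rho$ has a simple pole at each point of $E$ and no other poles, and $\rho(\infty)\in\CC\setminus\cD$.

(b) For $\lambda\in\cD$, the numbers $z_j(\lambda)$ are $t$ distinct solutions of $\rho(z)=\lambda$. For marked $j$, $z_j(\mu_j)=\xi_j$.

(c) The function
\begin{equation}\label{omega}
\omega(z):=\prod_{j\in E}\ \prod_{\mu\in\cD}\big(z-z_j(\mu)\big)^{\ord_\mu r_j}
\end{equation}
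belongs to $\K(z)$. The nonzero numbers $\gamma_i:=q'(i)\omega(i)$, $i\in E$, are constant on each strand of each piece of the root contained in $E$.
\end{lemma}

\emph{Proof.} An index that is not free forms a piece by itself, so the constancy in (c) concerns only free indices. If there are none, the systems of equations below are empty.

{\it Step 1.} We first find real $\xi_j$, for free $j$, such that the numbers
$$
\gamma_i^0(\xi):=q'(i)\prod_{j\in E}(i-\xi_j)^{w_j},\qquad i\text{ free},
$$
are constant on strands. The part of this product over nonfree $j$ equals $1$, $i^{-b}$ or $(i^2+1)^{-b}$, so it is positive. Let $L$ be the product of the $|w_j|$ over free $j$, and substitute $\xi_j=j-\tau^{L/|w_j|}\eta_j$. Then
$$
\gamma_i^0=\tau^{L\sgn w_i}\,\eta_i^{w_i}\,\chi_i(\tau,\eta),\qquad\chi_i:=q'(i)\prod_{j\ne i}(i-\xi_j)^{w_j}.
$$
The function $\chi_i$ is real and analytic near $\tau=0$, and $\chi_i^0:=\chi_i(0,\eta)$ is nonzero and independent of $\eta$.

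Put $\delta_i=1$ if $w_i$ is odd and $\delta_i=\sgn\chi_i^0$ if $w_i$ is even. Then $\delta_i$ is constant on strands. Indeed, let $i$ and $i+2$ lie in one piece with even degrees. An index $j\notin\{i,i+1,i+2\}$ contributes the same sign to $\chi_i^0$ and to $\chi_{i+2}^0$. The other indices contribute two negative factors $(i-j)^{w_j+1}$ to $\chi_i^0$ and two positive factors to $\chi_{i+2}^0$.

At $\tau=0$, the system $\eta_i^{w_i}\chi_i(\tau,\eta)=\delta_i$ has a real solution with all $\eta_i\ne0$. Its Jacobian matrix in $\eta$ is diagonal and nonsingular there. By the implicit function theorem, the solution persists for small $\tau>0$, with nonsingular Jacobian. Fix such a $\tau$, small enough that all the $\xi_j$, $j\in E$, are distinct and lie outside $E$. We obtain a point $\xi^*$ at which $\gamma_i^0=\gamma_i^*:=\delta_i\tau^{L\sgn w_i}$ is constant on strands. The matrix $\{\partial\gamma_i^0/\partial\xi_j\}$ over free $i,j$ is nonsingular at $\xi^*$.

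{\it Step 2.} Let $\sigma$ be the polynomial of least degree with $\sigma(\xi_j)=\mu_jq(\xi_j)$ for marked $j$ (and $\sigma=0$ if there are none). Then $\sigma\in\K[z]$ and $\deg\sigma<t$. Let the free coordinates of $\xi$ vary near $\xi^*$, let $\varepsilon$ be small, and let $\lambda\in\cD$. The polynomial
\begin{equation}\label{curve}
\prod_{j\in E}(z-\xi_j)+\varepsilon\big(\sigma(z)-\lambda q(z)\big)
\end{equation}
has degree $t$ and has simple roots $z_j(\lambda)\notin E$ close to $\xi_j$. These roots are holomorphic in $(\lambda,\xi,\varepsilon)$. For marked $j$ we have $z_j(\mu_j)=\xi_j$, by the choice of $\sigma$.

Define $\omega$ and $\gamma_i=\gamma_i(\xi,\varepsilon)$ as in (c). Then $\gamma_i$ is holomorphic, and $\gamma_i(\xi,0)=\gamma_i^0(\xi)$. Suppose that $\K=\R$ and that $\varepsilon$ and the free $\xi_j$ are real. Then $z_j(\overline\lambda)=\overline{z_j(\lambda)}$ for free $j$, and the marked indices contribute $z^{-b}$ or $(z^2+1)^{-b}$ to $\omega$. So $\omega$ and $\gamma_i$ are real in this case.

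By the implicit function theorem over $\K$, the equations $\gamma_i(\xi,\varepsilon)=\gamma_i^*$, $i$ free, have a solution near $\xi^*$ for every small $\varepsilon>0$. Put
$$
\rho(z):=\frac{\varepsilon^{-1}\prod_{j\in E}(z-\xi_j)+\sigma(z)}{q(z)}.
$$
For small $\varepsilon$, the numerator does not vanish on $E$, and $\rho(\infty)=1/\varepsilon\notin\cD$. The solutions of $\rho(z)=\lambda$ are the roots of \eqref{curve}. \hfill$\square$

Since $\rho(z_j(\lambda))=\lambda$, the points $z_j(\mu)$ are distinct for distinct pairs $(j,\mu)$, and $\rho'(z_j)z_j'=1$. Consequently,
\begin{equation}\label{ord}
\ord_\mu\omega(z_j(\lambda))=\ord_\mu r_j,\qquad\mu\in\cD.
\end{equation}
Also, $\deg\omega=-t$, and every marked $\xi_j$ is a pole of $\omega$.

Let $N=N(\kappa,\nu)$, let $h$ be given by \eqref{h}, and let $v(z)$ be the column with components $1/(z-i)$, $i\in E$. The eigenvalues of $N$ are the marked $\xi_j$, so $\rho(N)$ is defined and has the eigenvalues $\mu_j$. Set
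\begin{equation}\label{R}
R(\lambda):=\begin{bmatrix}(\lambda I-\rho(N))^{-1}&R_{12}\\0&R_{22}\end{bmatrix},\qquad
\begin{bmatrix}R_{12}\\R_{22}\end{bmatrix}:=\sum_{\zeta}\Res_{z=\zeta}\frac{\Omega(z)}{\lambda-\rho(z)},\qquad
\Omega:=\omega q\begin{bmatrix}h\\v\end{bmatrix}v^T,
\end{equation}
where $\zeta$ runs over the poles of $\omega$, and $\lambda$ differs from all $\rho(\zeta)$. If $\nu=0$, the first block row and column are absent.

\begin{lemma}\label{lem-core}
The matrix $R$ is rational over $\K$, its type is the core, and
\begin{equation}\label{lead}
\lim_{\lambda\to\infty}\lambda R(\lambda)=\diag\big(I,\,-\diag(\gamma_i)_{i\in E}\big).
\end{equation}
\end{lemma}

\emph{Proof.} The residue at $\zeta$ is the finite sum
$$
\sum_{i\ge0}(\lambda-\rho(\zeta))^{-i-1}\Res_{z=\zeta}\big(\Omega(z)(\rho(z)-\rho(\zeta))^i\big).
$$
So $R$ is rational, and all its poles lie in $\cD$. For $\K=\R$ it is real, because the poles of $\omega$ are closed under conjugation.

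The same expansion shows that $\lambda\col(R_{12},R_{22})$ tends to $\sum_\zeta\Res_\zeta\Omega$. We have $\Omega=O(z^{-2})$ at infinity, and $qv$ is a polynomial vector. Apart from the points $\zeta$, the only poles of $\Omega$ are the points $i\in E$. The pole at $i$ occurs only in the $i$th diagonal entry of $\omega qvv^T$, where the residue is $\gamma_i$. The sum of all residues is zero, which gives \eqref{lead}.

Now let $\lambda\in\cD$ differ from the zeros and poles of the $r_j$. By Lemma \ref{lem-rho}(a), the function $\Omega/(\lambda-\rho)$ is regular on $E$ and is $O(z^{-2})$ at infinity. Its poles other than the points $\zeta$ are the $z_j(\lambda)$, with residues $-\Omega(z_j)/\rho'(z_j)$. Therefore
$$
R_{12}=YDV^T,\qquad R_{22}=VDV^T,\qquad D=\diag(d_j),\quad d_j:=\frac{\omega(z_j)q(z_j)}{\rho'(z_j)},
$$
where $Y$ and $V$ have the columns $h(z_j(\lambda))$ and $v(z_j(\lambda))$, respectively. The Cauchy matrix $V$ is holomorphic and invertible throughout $\cD$. So at $\mu\in\cD$ the matrix $R$ has the same exponents as
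\begin{equation}\label{local}
\begin{bmatrix}(\lambda I-\rho(N))^{-1}&YD\\0&D\end{bmatrix}.
\end{equation}
By \eqref{ord}, $\ord_\mu d_j=\ord_\mu r_j$. The $j$th column of $Y$ is holomorphic at $\mu$ unless $j$ is marked and $\mu=\mu_j$. Whenever it is holomorphic, we clear the $j$th column of $YD$ by subtracting multiples of the row containing $d_j$.

If $\nu=0$, or if $\mu$ is none of the $\mu_j$, this clears all of $YD$, and the upper left block is absent or is holomorphic and invertible at $\mu$. The exponents are then $\nu$ zeros and the numbers $\ord_\mu r_j$. These are the exponents of the core.

Let $\nu>0$ and $\mu=\mu_j$. After clearing, \eqref{local} is the direct sum of the entries $d_i$, $i\ne j$, and one block of order $\nu+1$. Put $\varphi(z,z'):=(\rho(z)-\rho(z'))/(z-z')$, which is a polynomial divided by $q(z)q(z')$, and put $Z(\lambda):=\varphi(z_j(\lambda),N)$. Then $Z$ is holomorphic, commutes with $N$, and satisfies $\lambda I-\rho(N)=(z_jI-N)Z$. The eigenvalues of $Z(\mu_j)$ are $\rho'(\xi_j)$ and, if $\kappa=1$, also $(\mu_j-\overline\mu_j)/(\xi_j-\overline\xi_j)$. They are nonzero. For the block in question we have
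$$
\begin{bmatrix}(\lambda I-\rho(N))^{-1}&h(z_j)d_j\\0&d_j\end{bmatrix}\begin{bmatrix}Z&0\\0&1\end{bmatrix}
=\begin{bmatrix}z_jI-N&-e_1\\0&1/d_j\end{bmatrix}^{-1}.
$$
The matrix being inverted is holomorphic at $\mu_j$ and, by \eqref{ctrl}, has rank $\nu$ there. Its determinant vanishes to the order $\nu/\deg\pi+b=a$. So its exponents are $0,\ldots,0,a$, and those of the block are $-a,0,\ldots,0$. Again we obtain the exponents of the core.

Finally, $R$ is holomorphic outside $\cD$. By \eqref{lead}, $\deg\det R=-l$. By Lemma \ref{lem-list}(a), the orders of $\det R$ in $\cD$ already add up to $-l$. Hence $\det R$ has no zeros outside $\cD$, and all exponents there are zero. \hfill$\square$

We can now finish the proof of Theorem \ref{th-main}. The matrices \eqref{gen} have rank one, and Lemma \ref{lem-dim} bounds the dimension. To prove universality, take $\Psi$ and apply Lemma \ref{lem-list}. If the core is empty, let $E_*$ be the root and omit the next paragraph.

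Multiply the column of $R$ indexed by $i\in E$ by $-1/\gamma_i$. Place the blocks of the result on $E_0\times E_0$, $E_0\times E$ and $E\times E$. We claim that the values of the matrix so obtained lie in $W_s^{\CC}$. The sets $E_0$ and $E$ are unions of pieces of the root, and these pieces form a cluster. The first block is covered by Lemma \ref{lem-toep}. Let $S$ and $S'\subset E$ be strands of pieces of the root. The restriction of $v$ to $S'$ is $c_{S'}(z)$. If $S\subset E_0$, then by \eqref{h} the restriction of $h$ to $S$ is a scalar function times $g_S(1/(z^2+\kappa))$. So, for $S\subset E_0$ or $S\subset E$, the part on $S\times S'$ is a sum of contour integrals of a scalar function times one of the functions \eqref{gen}. By analytic continuation, these functions take values in $W_s^{\CC}$ for complex $z$ as well. By Lemma \ref{lem-rho}(c), the scaling of columns multiplies each such part by a constant. The claim follows.

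For a simple list $(\pi^{-a},1,\ldots,1)$, take the matrix $\big((\lambda-\alpha)I-\beta N(\kappa,a\deg\pi)\big)^{-1}$. Here $\kappa=0$, $\beta=1$ if $\pi=\lambda-\alpha$, and $\kappa=1$ if $\pi=(\lambda-\alpha)^2+\beta^2$. Since $N$ is nonderogatory, this matrix has the required type. The lengths of the simple lists add up to $|E_*|$. By Lemmas \ref{lem-pack} and \ref{lem-toep}, these matrices can be placed on the sets of a partition of $E_*$ so that their values lie in $W_s^{\CC}$.

Let $\widetilde R$ be the sum of all the placed matrices. Up to a simultaneous permutation of rows and columns, this is a direct sum. So $\widetilde R$ is rational over $\K$, has the same exponents as $\Psi/f$, and satisfies $\lambda\widetilde R\to I$. The matrix $\widetilde\Psi:=f\widetilde R$ has the exponents of $\Psi$, which are nonnegative. Hence it is a monic polynomial of degree $n$ equivalent to $\Psi$. Its coefficients lie in $M_s\cap W_s^{\CC}=W_s$. This proves (a).

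By Lemma \ref{lem-loop}, condition \eqref{new} means that
\begin{equation}\label{new2}
A-I\lambda^n\in\cL,\qquad\cP_n(W)\subset\cL.
\end{equation}
Given $\Psi$, choose an equivalent monic $\widetilde\Psi$ with coefficients in $W$. By \eqref{new2}, the linear equation $BQC=A-\widetilde\Psi$ has a solution $Q$. Then $F+GQH$ is similar to $\Phi(\widetilde\Psi)$, and hence to $\Phi(\Psi)$. This proves (b). \hfill$\square$

\section{Theorem \ref{th-main} strictly generalizes Theorem \ref{th-old}}

Condition \eqref{full} implies \eqref{new} for every $W$. We now show that, for large $n$, condition \eqref{new} can be met with about $n\dim W$ scalar gains.

\begin{theorem}\label{th-sharp}
(a) For every $\varepsilon>0$ there is a number $c(\varepsilon)$ with the following property. Let $s\ge2$ and $n\ge s^{c(\varepsilon)}$, and let $W\subset M_s$ be a universal space spanned by matrices of rank one. Then, for some $m,k,p$, there is a system \eqref{sys}, \eqref{form} that satisfies \eqref{new} and
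$$
\rank\Theta\le mks^2\le(1+\varepsilon)\,n\dim W.
$$

(b) If AMCA by LSOF is resolvable for a system \eqref{sys}, then $mks^2\ge ns$. If \eqref{form} also holds, then $\rank\Theta\ge ns$.
\end{theorem}

\emph{Proof.} (a) We let one output serve several products at once and cancel the cross terms with a few extra outputs. This is similar to aggregation in fast matrix multiplication \cite{Pan}. The notation of Section 4 is not used here.

Let $u_iv_i^T$, $i=\overline{1,d}$, be a basis of $W$. Since $I\in W$, we have $s\le d\le s^2$. Put $h:=8\lceil\ln d\rceil$, so that $d\le2^h$. By Hoeffding's inequality, a Hamming ball of radius $h/4$ in $\{0,1\}^h$ has at most $2^he^{-h/8}\le2^h/d$ points. Gilbert's greedy choice therefore gives $d$ words at pairwise distances greater than $h/4$. Let the set $S_i\subset\{0,\ldots,2h-1\}$ contain one element of each pair $\{2l,2l+1\}$, as prescribed by the $i$th word. Then $|S_i|=h$, and $|S_j\setminus S_i|>h/4$ for $i\ne j$.

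Fix an integer $b\ge512$ with $(1+1/b)(1+513/b)\le1+\varepsilon$. Since $h=O(\ln s)$, we can choose $c(\varepsilon)$ so that $n\ge3b^{3h+1}$. Put $p:=b^{2h}$ and $D:=\lfloor n/p\rfloor-1$; then $n-2p<Dp\le n-p$. Write integers in base $b$, with the positions of digits numbered from $0$. Define three families of sets:
\begin{itemize}
\item $X_i$ consists of the integers in $[0,Dp)$ whose digits in the positions $S_i$ vanish;
\item $Y_i=\{y_{i1},\ldots,y_{i,b^h}\}$ consists of the nonnegative integers whose digits outside $S_i$ vanish;
\item $Y_i'\subset Y_i$ consists of those in which at least $h/4$ of the digits in the positions $S_i$ equal $0$ or $b-1$.
\end{itemize}
Then $|X_i|=Db^h$, the set $X_i+Y_i$ consists of all integers in $[0,Dp)$, and
\begin{equation}\label{count}
\sum_{j=1}^d|Y_j'|\le d\,2^h\,2^{h/4}b^{3h/4}\le(512/b)^{h/4}b^h\le512\,b^{h-1}.
\end{equation}
Moreover,
\begin{equation}\label{cross}
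X_i+Y_j=X_i+Y_j',\qquad i\ne j.
\end{equation}
Indeed, in each position of $S_j\setminus S_i$, the two digits $(\alpha,\beta)$ of the summands can be replaced by $(\alpha+\beta,0)$ or by $(\alpha+\beta-b+1,b-1)$.

Take $A=I\lambda^n$. Let $B(\lambda)$ have the columns
$$
\lambda^xu_i\quad(i=\overline{1,d},\ x\in X_i),\qquad\lambda^xe_l\quad(l=\overline{1,s},\ n-3p<x\le n-p).
$$
Let $C(\lambda)$ have the rows
$$
\sum_{j=1}^d\lambda^{y_{j\beta}}v_j^T\quad(\beta=\overline{1,b^h}),\qquad\lambda^yv_j^T\quad(j=\overline{1,d},\ y\in Y_j'),\qquad\lambda^{p-1}e_l^T\quad(l=\overline{1,s}).
$$
Add fewer than $s$ zero columns and fewer than $s$ zero rows to make their numbers multiples of $s$. Since $\deg B\le n-p$ and $\deg C\le p-1$, this defines a system \eqref{sys}, \eqref{form}.

For $x\in X_i$ we have
$$
\lambda^{x+y_{i\beta}}u_iv_i^T=\lambda^xu_i\sum_{j}\lambda^{y_{j\beta}}v_j^T-\sum_{j\ne i}\lambda^{x+y_{j\beta}}u_iv_j^T.
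$$
The first term on the right is a column of $B$ times a row of $C$. By \eqref{cross}, so is each term of the last sum. Thus $\lambda^aW\subset\cL$ for $0\le a<Dp$. The last groups of columns and rows give $\lambda^aM_s\subset\cL$ for $n-2p\le a<n$. So \eqref{new2} holds. Finally, by \eqref{count} and the inequalities $3p\le n/b^{h+1}$ and $2s\le b^{h-1}$,
$$
ms\le dDb^h+3ps\le\frac{dn}{b^h}\Big(1+\frac1b\Big),\qquad ks\le b^h+512\,b^{h-1}+2s\le b^h\Big(1+\frac{513}b\Big).
$$
Multiplying these bounds proves (a).

(b) Diagonal targets show that every monic polynomial of degree $ns$ with all roots in $\K$ is a closed-loop characteristic polynomial. These polynomials form a set with nonempty interior in $\K^{ns}$. The characteristic polynomial depends polynomially on $Q$, so $mks^2\ge ns$. Under \eqref{form}, it equals $\det(A-X)$ with $X\in\cL$, so $\dim\cL\ge ns$. \hfill$\square$

Applying Theorem \ref{th-sharp} to $W_s$ with $\varepsilon=1$, and to the spaces of Remark \ref{rem-known} with small $\varepsilon$, we obtain the following statement.

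\begin{corollary}
Let $s\ge2$, and let $\K=\R$ or $\K=\CC$. Take minima over all $m,k,p$ and all systems \eqref{sys}, \eqref{form} for which AMCA by LSOF is resolvable. For $n\ge s^{c(1)}$,
$$
ns\le\min\rank\Theta\le\min mks^2\le2c\,ns\ln^2s.
$$
Moreover, for every $s\ge2$, we have $\min mk<n$ for all sufficiently large $n$. In particular, condition \eqref{full} is not necessary in general.
\end{corollary}

\section{Special cases: necessary conditions}

\begin{lemma}\label{lem-scalar}
If AMCA by LSOF is resolvable for system \eqref{sys}, \eqref{form}, then $A-I\lambda^n\in\cL$ and $\lambda^iI\in\cL$, $i=\overline{0,n-1}$.
\end{lemma}

\emph{Proof.} Let $f$ be a monic scalar polynomial of degree $n$. A monic matrix polynomial equivalent to $fI$ has degree $n$ and is divisible by $f$, so it equals $fI$. By Lemma \ref{lem-loop}, $A-fI\in\cL$ for every such $f$. \hfill$\square$

\subsection{Scalar blocks and small perturbations}

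\begin{theorem}\label{th-nec}
Consider system \eqref{sys}, \eqref{form}.

(a) Let the blocks of $H$ be scalar matrices, or let the blocks of both $F$ and $G$ be scalar matrices. Then AMCA by LSOF is resolvable iff \eqref{full} holds.

(b) For arbitrary blocks, \eqref{full} holds iff AMCA by LSOF is resolvable for all sufficiently close systems of the form \eqref{form} with the same $p$.
\end{theorem}

\emph{Proof.} Condition \eqref{full} is open and sufficient, so only its necessity has to be proved.

(a) If the blocks of $H$ are scalar, then $C(\lambda)X=(I\otimes X)C(\lambda)$ for $X\in M_s$, so $\cL X\subset\cL$. If the blocks of $F$ and $G$ are scalar, then $XB(\lambda)=B(\lambda)(I\otimes X)$, so $X\cL\subset\cL$. In both cases Lemma \ref{lem-scalar} gives $\cL=\cP_n(M_s)$.

(b) Replace $A$ by any nearby monic polynomial $A'$ of degree $n$, with the corresponding matrix $P'$, and replace $G$ by $(P')^{-1}PG$. The form \eqref{form} is preserved, and $B$, $C$, $\cL$ do not change. By Lemma \ref{lem-scalar}, $A'-I\lambda^n\in\cL$. So $\cL$ contains an open subset of $\cP_n(M_s)$ and coincides with this space. \hfill$\square$

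The hypotheses of Theorems 9--11 in \cite{ZK25} express the surjectivity of the map \eqref{theta} in the cases of scalar blocks. So part (a) proves the converses of those theorems. Part (b) shows that no sufficient condition can add an open set of systems \eqref{form} to those covered by Theorem \ref{th-old}.

\subsection{Blocks of order two}

\begin{theorem}\label{th-two}
Let $s=2$ and $\rank\Theta\ne4n-1$. For system \eqref{sys}, \eqref{form}, AMCA by LSOF is resolvable iff \eqref{new} holds for some universal space $W$.
\end{theorem}

\emph{Proof.} Sufficiency is Theorem \ref{th-main}(b). Suppose that AMCA is resolvable. If $\rank\Theta=4n$, take $W=M_2$. Otherwise the quotient $\mathcal N:=\cP_n(M_2)/\cL$ has dimension at least $2$. For a scalar polynomial $f$ of degree less than $n$, let $\beta_f$ send a traceless matrix $X$ to the class of $fX$ in $\mathcal N$. By Lemma \ref{lem-scalar}, the ranges of these maps span $\mathcal N$.

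Let $f$ be monic of degree $n-1$. The monic polynomials equivalent to $f\cdot(\lambda I-X_0)$ are the polynomials $f\cdot(\lambda I-X)$ with $X$ similar to $X_0$. By Lemmas \ref{lem-loop} and \ref{lem-scalar}, $\ker\beta_f$ therefore meets every similarity class of traceless matrices. It contains a nonsingular matrix and a nonzero nilpotent one, so $\rank\beta_f\le1$. By scaling and continuity, this bound holds for all $f$.

In a linear space of maps of rank at most one, the nonzero maps have a common range or a common kernel. A common range is impossible here, since $\dim\mathcal N\ge2$. Let $W_0$ be the common kernel. Some monic $f$ of degree $n-1$ has $\beta_f\ne0$, so $W_0$ meets every traceless similarity class.

The space $W:=\K I+W_0$ satisfies \eqref{new2}. It has the form $\{X:{\rm tr}(YX)=0\}$ with a traceless $Y\ne0$. Up to similarity, $W$ thus consists of the matrices with equal diagonal entries, or of the upper triangular matrices, or (as a separate case only for $\K=\R$) of the symmetric matrices. For $\K=\R$ the last two cases are excluded, because $W_0$ contains a matrix with nonreal eigenvalues. In the remaining cases $W$ is universal by Remark \ref{rem-known}. \hfill$\square$

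The proof shows that, for $s=2$, resolvability implies $\rank\Theta\ge3n$. By Theorem \ref{th-sharp}(a), the least possible values of $\rank\Theta$ and $mk$ in the class \eqref{form} are then $(3+o(1))n$ and $(3/4+o(1))n$ as $n\to\infty$.

\section{Sufficient conditions for systems with a lower block Hessenberg matrix}

Suppose that $G$ and $H$ have the zero blocks indicated in \eqref{form}, while the blocks of $F$ satisfy only $F_{ij}=0$ for $j>i+1$ and $\det F_{i,i+1}\ne0$. By \cite[Lemma 3]{ZK25}, there is a nonsingular lower block triangular matrix $S$ such that $SFS^{-1}$ is a block companion matrix. The triple $(SFS^{-1},SG,HS^{-1})$ has the form \eqref{form}, and its closed-loop matrices are similar to the original ones. Theorem \ref{th-main} therefore gives the following extension of \cite[Theorem 12]{ZK25}.

\begin{corollary}
For such a system with $s\ge2$, AMCA by LSOF is resolvable if the transformed triple satisfies \eqref{new} for $W=W_s$ or for another universal space $W$.
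\end{corollary}

\section{Example}

\begin{example}\rm
Let $s=2$, $n=5$, $m=k=p=3$, $A=I\lambda^5$, and
$$
B(\lambda)=\begin{bmatrix}1&\lambda&\lambda^2&0&0&0\\0&0&0&1&\lambda^2&0\end{bmatrix},\qquad
C(\lambda)^T=\begin{bmatrix}1&\lambda^2&0&0&0&0\\0&0&1&\lambda&\lambda^2&0\end{bmatrix}.
$$
The space $\cL$ consists of the polynomials in $\cP_5(M_2)$ whose $(2,1)$ entry is an even function. So $\rank\Theta=18<20$, and Theorem \ref{th-old} does not apply. Condition \eqref{new} holds for the space of upper triangular matrices. Hence, for $\K=\CC$, AMCA by LSOF is resolvable.

Now let $\K=\R$. All upper triangular coefficients $\Gamma_i$ can still be assigned. Take, however, $\Psi=(\lambda+1)^4(\lambda I-X_0)$, where $X_0$ has nonreal eigenvalues. Every equivalent real monic polynomial has the form $(\lambda+1)^4(\lambda I-X)$ with $X_{21}\ne0$, so its $(2,1)$ entry is not even. Thus AMCA is not resolvable. Consequently, the conjecture of \cite[Remark 10]{ZK25} that triangular coefficients suffice is false over $\R$. Over $\CC$ it follows from \cite{TTZ}.
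\end{example}

\section{Conclusion}

The following results have been proved for $s\ge2$, over both $\R$ and $\CC$.

(1) Every monic $s\times s$ matrix polynomial is equivalent to a monic one with coefficients in a fixed space of dimension $O(s\ln^2s)$.

(2) For systems of the form \eqref{form} and their Hessenberg analogues, the full rank condition \eqref{full} can be replaced by the weaker condition \eqref{new}.

(3) For $n$ at least a fixed power of $s$, the least number of scalar gains compatible with AMCA lies between $ns$ and $O(ns\ln^2s)$.

(4) In the class \eqref{form}, full rank is necessary in the cases of scalar blocks listed in Theorem \ref{th-nec}, and it characterizes resolvability that survives small perturbations.

We do not know whether the factor $\ln^2s$ can be removed. A criterion that is both necessary and sufficient for all systems \eqref{form} has not been obtained either.

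\end{document}
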